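# Data-Independent Iterations for Coupled Discrete-Time Riccati Equations: A Local Convergence Criterion and Comparison

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Linear systems with Markovian jumps and multiplicative noise model plants and economies that switch at random between $N$ operation modes. Their quadratic optimal control leads to coupled Riccati equations, see Costa, Fragoso and Marques [4] and Dragan, Morozan and Stoica [6]. We write these equations as

$$X(i)=f_i(\mathcal E_i(\mathbf X)),\qquad \mathcal E_i(\mathbf X)=\sum_{j=1}^N p_{ij}X(j),\qquad i=1,\dots,N, \tag{1}$$

where $P=(p_{ij})$ is the transition probability matrix and

$$f_i(Y)=Q(i)+\sum_{l=0}^r A_l(i)^TYA_l(i)-S_i(Y)R_i(Y)^{-1}S_i(Y)^T,$$

$$R_i(Y)=R(i)+\sum_{l=0}^r B_l(i)^TYB_l(i),\qquad S_i(Y)=L(i)+\sum_{l=0}^r A_l(i)^TYB_l(i).$$

The symmetric weights $Q(i),R(i)$ may be indefinite. For a solution $\tilde{\mathbf X}$, put $\tilde Y(i)=\mathcal E_i(\tilde{\mathbf X})$ and $F(i)=-R_i(\tilde Y(i))^{-1}S_i(\tilde Y(i))^T$. The derivative of $f_i$ at $\tilde Y(i)$ is the closed-loop operator

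$$\mathcal L_i(H)=\sum_{l=0}^r\tilde A_l(i)^TH\tilde A_l(i),\qquad \tilde A_l(i)=A_l(i)+B_l(i)F(i).$$

**Definition 1.1.** *Problem (1) is regular if it has a stabilizing solution with $R_i(\tilde Y(i))>0$ for all $i$. Stabilizing means that the operator $\mathbf H\mapsto(\mathcal L_i(\mathcal E_i(\mathbf H)))_i$ has spectral radius $\rho_J<1$.*

This solution is the maximal one. The survey of Ivanov [9] considers three iterations for computing it. The first comes from [6]. Without its vanishing regularization term, it is the Jacobi iteration

$$X^{(k+1)}(i)=f_i(\mathcal E_i(\mathbf X^{(k)})), \tag{2}$$

whose convergence factor is $\rho_J$. The second [8] is a version of the Gauss–Seidel iteration

$$X^{(k+1)}(i)=f_i\Big(\sum_{j<i}p_{ij}X^{(k+1)}(j)+\sum_{j\ge i}p_{ij}X^{(k)}(j)\Big). \tag{3}$$

That version takes the gain from the previous sweep. Since the cost is stationary in the gain, it has the same Jacobian as (3) at the solution.

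The third iteration uses the variables $Y(i)=\mathcal E_i(\mathbf X)$. Write $P^{-1}=(m_{ij})$, assume $m_{ii}\neq0$, and put $\gamma_{ij}=-m_{ij}/m_{ii}$ for $j\ne i$. The iteration reads

$$Y^{(k+1)}(i)=\frac{f_i(Y^{(k)}(i))}{m_{ii}}+\sum_{j<i}\gamma_{ij}Y^{(k+1)}(j)+\sum_{j>i}\gamma_{ij}Y^{(k)}(j). \tag{4}$$

(In [9] the coefficients are written through auxiliary numbers. Equivalence with (1) for all data forces the values above.) Ivanov and Netov proved that (4) converges monotonically from suitable initial points if $m_{ii}>0$ and $\gamma_{ij}\ge0$, see [10] and [9, Theorem 2.3].

Both modifications are presented in [9] as accelerations of (2), and both use coefficients that depend only on $P$. We ask: *which rearrangements of this kind converge on every problem with a given $P$, and can any of those be faster than Gauss–Seidel?* We study local convergence on regular problems.

In section 2 we consider all stationary iterations that combine values of the $f_i$ linearly, with scalar coefficients independent of the data. We prove a necessary and sufficient condition for local linear convergence on every regular problem. It consists of one inequality for each cycle of modes.

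In section 3 we compare the iterations that satisfy this condition. Suppose such an iteration evaluates each $f_i$ once per sweep. Then it is no faster than the corresponding Gauss–Seidel iteration on *each* problem whose Gauss–Seidel factor exceeds a threshold below one. The threshold depends on the iteration, but not on the data or their dimension, and it cannot be removed. For explicit sweeps with repeated evaluations we prove an asymptotic version, assuming a simple dominant eigenvalue.

In section 4 we determine the matrices $P$ for which (4) converges locally and linearly on every regular problem. The known sign condition is not necessary. Moreover, under that condition (4) is never faster than (2). For the transition matrix used in [9], it needs asymptotically at least $1.32$ times as many steps.

Earlier convergence conditions for the linear case of (1), including relaxed iterations, are stated for one problem at a time [18, 19]. Exact convergence domains over a whole class of problems are known for particular methods on H-matrices [14]. The description of an iteration by a transfer function is standard [13, 15], and for a single mode our criterion is essentially classical. Function theory has also been used to bound attainable rates [16]. Those bounds, like the lower bounds for value iteration [7] and general contractions [11], concern the worst problem in a class. Our comparison holds problem by problem.

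The symbol $\mathcal H^n$ denotes the real symmetric $n\times n$ matrices, with the semidefinite order and the trace inner product. A scalar matrix $K$ acts on tuples by $(K\mathbf H)(a)=\sum_bK_{ab}H(b)$. We write $\rho$ for the spectral radius and $\mathbf 1$ for a vector of ones. We use the Perron–Frobenius theorem for cones [2, Chapter 1]: if a linear operator preserves the positive semidefinite tuples, then its spectral radius is an eigenvalue with positive semidefinite right and left eigenvectors.

## 2. The convergence criterion

Fix $P$. A *sweep* consists of $s$ evaluations, and evaluation $a$ uses the map $f_{\pi(a)}$. The *schedule* $\pi$ visits every mode. Let $\Pi$ be the $s\times N$ matrix with $\Pi_{ai}=1$ if $\pi(a)=i$ and $0$ otherwise.

**Definition 2.1.** *A scheme is an iteration on a tuple $\mathbf W\in(\mathcal H^n)^q$ of the form*

$$Z^{(k)}(a)=f_{\pi(a)}\big((C\mathbf W^{(k)}+D\mathbf Z^{(k)})(a)\big),\qquad \mathbf W^{(k+1)}=T\mathbf W^{(k)}+U\mathbf Z^{(k)}, \tag{5}$$

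*where $a=1,\dots,s$, the real matrices $T,U,C,D$ are fixed, and $D$ is lower triangular. We require*

$$\rho(T)<1,\qquad G(1)\Pi=\Pi P,\qquad\text{where } G(z)=D+zC(I-zT)^{-1}U .$$

*The scheme is explicit if $D$ has zero diagonal. It is simple if $s=N$, and we then number the modes so that $\pi(a)=a$.*

The first requirement is needed for convergence when all $f_i$ are constant. The second makes $\mathbf Z=\Pi\tilde{\mathbf X}$, $\mathbf W=(I-T)^{-1}U\Pi\tilde{\mathbf X}$ a fixed point. A nonzero diagonal entry of $D$ means that a single-mode equation is solved near this point.

Simple schemes include relaxation, momentum, multistep methods and linear changes of variables among the modes. Longer schedules allow symmetric sweeps and a fixed number of inner steps.

Let $\mathcal L$ act on component $a$ of a tuple by $\mathcal L_{\pi(a)}$, and on $N$-tuples by $\mathcal L_1,\dots,\mathcal L_N$. Thus $\rho_J=\rho(\mathcal LP)$. The Jacobian of (5) at the fixed point is

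$$\mathcal J=T+U(I-\mathcal LD)^{-1}\mathcal LC .$$

Its spectral radius $\rho_S$ is the *convergence factor* of the scheme. We put $\rho_S=\infty$ if $I-\mathcal LD$ is singular.

**Definition 2.2.** *An iteration is reliable if its convergence factor is less than one on every regular problem, of any dimension, with transition matrix $P$.*

The two Schur complements of $\begin{pmatrix}I-zT&-zU\\-\mathcal LC&I-\mathcal LD\end{pmatrix}$ give

$$\det(I-\mathcal LD)\det(I-z\mathcal J)=\det(I-zT)\det(I-\mathcal LG(z)),$$

with all operators acting on complex symmetric tuples. Since $G(0)=D$, it follows for $0<\sigma<1/\rho(T)$ that

$$\rho_S<1/\sigma\iff 1\text{ is not an eigenvalue of }\mathcal LG(z)\text{ for any }|z|\le\sigma. \tag{6}$$

A *cycle* is any sequence $w=(i_1,\dots,i_k)$ of modes, read cyclically. Its length is $|w|=k$, and it is *elementary* if its modes are distinct. For an $s\times s$ matrix $K$, let $K_{ij}$ be the block with rows $\pi^{-1}(i)$ and columns $\pi^{-1}(j)$. Put

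$$K_w=K_{i_1i_2}K_{i_2i_3}\cdots K_{i_ki_1},\qquad p_w=p_{i_1i_2}p_{i_2i_3}\cdots p_{i_ki_1}.$$

**Lemma 2.1.** *Let $K$ be a complex matrix and $V$ an entrywise nonnegative matrix, possibly attached to different schedules. Suppose that $|\operatorname{tr}K_w|\le c\,\mathbf 1^TV_w\mathbf 1$ for all cycles $w$ and some constant $c$. Then $\rho(\mathcal LK)\le\rho(\mathcal LV)$.*

*Proof.* Extend each $\mathcal L_i$ to $\mathbb C^{n\times n}$ by the same formula. The product $\mathcal L_w=\mathcal L_{i_1}\cdots\mathcal L_{i_k}$ has the form $H\mapsto\sum_\alpha A_\alpha^THA_\alpha$ with real $A_\alpha$. Its trace on $\mathbb C^{n\times n}$ is $t_w=\sum_\alpha(\operatorname{tr}A_\alpha)^2$, so $0\le t_w\le n\operatorname{tr}\mathcal L_w(I)$. For the extended operator we obtain

$$|\operatorname{tr}(\mathcal LK)^k|=\Big|\sum_{|w|=k}t_w\operatorname{tr}K_w\Big|\le cn\sum_{|w|=k}(\mathbf 1^TV_w\mathbf 1)\operatorname{tr}\mathcal L_w(I)\le cn\,\langle\mathbf I,(\mathcal LV)^k\mathbf I\rangle ,$$

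where $\mathbf I=(I,\dots,I)$. The last inequality adds the nonnegative terms of the walks that do not return to their initial mode.

Every matrix $M$ satisfies $\rho(M)=\limsup_k|\operatorname{tr}M^k|^{1/k}$. Hence the extended operator has spectral radius at most $\rho(\mathcal LV)$, and so does its restriction to symmetric tuples. $\square$

For $1\le\sigma<1/\rho(T)$ define

$$\kappa(\sigma)=\sup_w\ \sup_{|z|\le\sigma}\Big(\frac{\rho(G_w(z))}{p_w}\Big)^{1/|w|},$$

with $0/0=0$ and $x/0=\infty$ for $x>0$. Since $G_w(1)\mathbf 1=p_w\mathbf 1$ and some $p_w$ is positive, $\kappa(\sigma)\ge1$.

**Theorem 2.1.** *For a scheme and $1\le\sigma<1/\rho(T)$, the following statements hold.*

(i) *If $\kappa(\sigma)<\infty$, every regular problem with $\kappa(\sigma)\rho_J<1$ has $\rho_S<1/\sigma$.*

(ii) *If $0<\theta<1$ and $\kappa(\sigma)\theta>1$, some regular problem with $r=0$ has $\rho_J<\theta$ and $\rho_S>1/\sigma$.*

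(iii) *The scheme is reliable if and only if*

$$\rho(G_w(z))\le p_w\quad\text{for all cycles }w\text{ and all }|z|\le1. \tag{7}$$

*For a simple scheme it is enough to test the elementary cycles on $|z|=1$.*

*Proof.* (i) For $|z|\le\sigma$ we have $|\operatorname{tr}G_w(z)|\le s\,\kappa(\sigma)^{|w|}p_w$. Lemma 2.1 with $V=\kappa(\sigma)P$ gives $\rho(\mathcal LG(z))\le\kappa(\sigma)\rho_J<1$. Now apply (6).

(ii) By continuity there are a cycle $w=(i_1,\dots,i_\ell)$, a point $|z|<\sigma$ and an eigenvalue $\mu$ of $G_w(z)$ with $|\mu|\theta^\ell>p_w$. We construct a system whose state survives only along $w$.

Choose $\zeta\in\mathbb C$ with $\zeta^{2\ell}\mu=1$. Let $e_b$ be the coordinate vectors of $\mathbb R^\ell$, with $b$ taken modulo $\ell$, and set

$$O=\begin{pmatrix}\operatorname{Re}\zeta&-\operatorname{Im}\zeta\\ \operatorname{Im}\zeta&\operatorname{Re}\zeta\end{pmatrix},\qquad A_0(i)=\sum_{b:\ i_b=i}e_{b+1}e_b^T\otimes O .$$

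Take $B_0=0$, $L=0$ and identity weights $Q,R$, so that (1) is linear.

A product $A_0(j_k)\cdots A_0(j_1)$ has norm at most $|\zeta|^k$. It vanishes unless $(j_1,\dots,j_k)$ is one of the at most $\ell$ segments of length $k$ of the periodic sequence $www\dots$. Therefore $\|(\mathcal LP)^k\|=O\big(|\zeta|^{2k}p_w^{\lfloor(k-1)/\ell\rfloor}\big)$, and

$$\rho_J\le(p_w/|\mu|)^{1/\ell}<\theta. \tag{8}$$

In particular, the problem is regular.

Let $O^Tv=\zeta v$ with $v\ne0$, and put $H_b=(e_b\otimes v)(e_b\otimes v)^T$. These complex symmetric matrices are linearly independent. Moreover, $\mathcal L_i(H_{b+1})$ equals $\zeta^2H_b$ if $i=i_b$, and vanishes otherwise.

For a vector $x$ indexed by $\pi^{-1}(i_b)$, let $\xi_b(x)$ be the tuple with components $x_aH_b$ on that set and zero elsewhere. Then

$$\mathcal LG(z)\,\xi_{b+1}(x)=\zeta^2\,\xi_b\big(G_{i_bi_{b+1}}(z)x\big).$$

Choose $x\ne0$ with $G_w(z)x=\mu x$. The tuple $\xi_1(x)$ is fixed by $(\mathcal LG(z))^\ell$, so $\sum_{t=0}^{\ell-1}(\mathcal LG(z))^t\xi_1(x)$ is fixed by $\mathcal LG(z)$. This sum is nonzero because its terms involve different $H_b$. Since $|z|<\sigma$, relation (6) gives $\rho_S>1/\sigma$.

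(iii) Condition (7) says that $\kappa(1)=1$, so the equivalence follows from (i) and (ii). For a simple scheme, $G_w$ and $p_w$ are scalars that factor over the elementary cycles making up $w$. The maximum principle then reduces the test to $|z|=1$. $\square$

For an explicit scheme, the failure in (ii) persists under small perturbations of all the data, because the stabilizing solution and $\mathcal J$ vary continuously. Thus it does not depend on $B_0=0$.

**Example 2.1.** Over-relaxation of (3) with a parameter $1\le\omega<2$ multiplies its matrix $G(z)$ by $\omega/(1+(\omega-1)z)$. Hence $\kappa(1)=\omega/(2-\omega)$. The familiar sufficient condition $\omega<2/(1+\rho_J)$ is therefore sharp for every fixed $P$.

**Remark 2.1.** For general schedules, reliability is undecidable. Given rational square matrices $H_1,H_2$ of equal size, take $N=2$, $p_{ij}=\frac12$, $T=D=0$, $U=I$ and

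$$C_{ij}=\frac12\begin{pmatrix}1&0\\ \mathbf 1-H_j\mathbf 1&H_j\end{pmatrix}.$$

Then (7) says that every product of $H_1,H_2$ has spectral radius at most one. By [1], this means that their joint spectral radius is at most one, which is undecidable [3].

## 3. The comparison with the Gauss–Seidel iteration

We need an elementary form of Julia's boundary lemma.

**Lemma 3.1.** *Let $\mu(z)=1+c(z-1)^\gamma+\cdots$, with $c\ne0$ and $\gamma>0$, be a convergent Puiseux series. Suppose that all its determinations satisfy $|\mu(z)|\le1$ for $|z|<1$ near $1$. Then $\gamma=1$ and $c>0$.*

*Proof.* Approaching $1$ along rays, we get $\operatorname{Re}(ce^{\mathrm i\gamma\vartheta})\le0$ for all $\vartheta\in(\pi/2,3\pi/2)+2\pi\mathbb Z$. If $\gamma$ is not an integer, the numbers $e^{2\pi\mathrm i\gamma j}$ sum to zero over a period. The real part would then vanish on an interval, which is impossible. If $\gamma\ge2$ is an integer, $\gamma\vartheta$ covers an interval of length at least $2\pi$, which is also impossible. Thus $\gamma=1$, and the inequality forces $c>0$. $\square$

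We compare a simple scheme with a *plain* iteration

$$X^{(k)}(i)=f_i\Big(\sum_jp_{ij}X^{(k-\nu_{ij})}(j)\Big),\qquad G^0_{ij}(z)=p_{ij}z^{\nu_{ij}},$$

chosen from Table 1. In each row, $G_{ij}(0)=0$ whenever $\nu_{ij}=1$. The plain iterations are reliable by (7). We denote their convergence factor by $\rho_0$.

| simple scheme | $\nu_{ij}=1$ (otherwise $0$) | plain iteration |
|---|---|---|
| $D=0$ | all $i,j$ | Jacobi (2) |
| explicit | $j\ge i$ | Gauss–Seidel (3) |
| arbitrary | $j>i$ | Gauss–Seidel with single-mode solves |

**Table 1.** The plain iteration assigned to a simple scheme.

**Theorem 3.1.** *Consider a reliable simple scheme and a plain iteration assigned to it by Table 1. There is a number $\rho_*<1$, depending only on the scheme, such that*

$$\rho_S\ge\rho_0$$

*on every regular problem, of any dimension, with $\rho_0\ge\rho_*$.*

*Proof.* For an elementary cycle $w$ with $p_w>0$, put $g_w=G_w/G^0_w$. This function is analytic for $|z|<1/\rho(T)$, real on the real axis, and satisfies $g_w(1)=1$. By (7) and the maximum principle, $|g_w|\le1$ in the unit disc. Lemma 3.1 shows that either $g_w\equiv1$ or $g_w'(1)>0$.

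There are finitely many such cycles, and $G(1)=P$. We can therefore choose $\sigma_*\in(1,1/\rho(T))$ so that, for $1\le\sigma\le\sigma_*$, all $g_w(\sigma)\ge1$ and $G_{ij}(\sigma)>0$ whenever $p_{ij}>0$. Put $\rho_*=1/\sigma_*$.

Let $\hat G$ be obtained from $G$ by setting to zero the entries with $p_{ij}=0$. By (7), $G_w\equiv0$ whenever $p_w=0$. Thus $\hat G_w=G_w$ for all cycles. All powers of $\mathcal L\hat G(\sigma)$ and $\mathcal LG(\sigma)$ then have equal traces, so these operators have the same spectrum. For $1\le\sigma\le\sigma_*$, the matrix $\hat G(\sigma)$ is nonnegative and $\hat G_w(\sigma)\ge G^0_w(\sigma)$ for every cycle.

Now let $\rho_0\ge\rho_*$ and $\sigma=1/\rho_0$. By (6), $\mathcal LG^0(z)$ has the eigenvalue $1$ for some $|z|=\sigma$. Lemma 2.1 gives

$$\rho(\mathcal L\hat G(\sigma))\ge\rho(\mathcal LG^0(z))\ge1>\rho_J=\rho(\mathcal L\hat G(1)).$$

Hence $\rho(\mathcal L\hat G(\sigma'))=1$ for some $\sigma'\in(1,\sigma]$. By the Perron–Frobenius theorem, $1$ is an eigenvalue of $\mathcal L\hat G(\sigma')$, and therefore of $\mathcal LG(\sigma')$. Relation (6) yields $\rho_S\ge1/\sigma'\ge\rho_0$. $\square$

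So a simple scheme that beats the plain iteration on arbitrarily slow problems must fail on some other regular problem with the same $P$. The next example shows that no single threshold serves all schemes.

**Example 3.1.** Let $N=1$ and $0<\lambda<1$. Choose an integer $t$ with $\lambda^{-t}>4$, and consider

$$X^{(k+1)}=f_1\big((1-4\varepsilon)X^{(k)}+5\varepsilon X^{(k-t)}-\varepsilon X^{(k-2t)}\big).$$

Here $G(z)=z(1-\varepsilon h(z^t))$ with $h(u)=(1-u)(4-u)$. For $|u|=1$ and $x=\operatorname{Re}u$,

$$\operatorname{Re}h=(1-x)(3-2x)\ge1-x,\qquad |h|^2\le50(1-x).$$

Thus $|1-\varepsilon h|\le1$, and the scheme is reliable, for $0<\varepsilon\le1/25$.

Take a scalar problem with $\rho_J=\lambda$. As $\varepsilon\to0$, one zero of $1-\lambda G(z)$ equals $\lambda^{-1}(1+\varepsilon h(\lambda^{-t})+O(\varepsilon^2))$ and the others tend to infinity. Since $h(\lambda^{-t})>0$, we have $\rho_S<\lambda=\rho_0$ for small $\varepsilon$.

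We turn to arbitrary schedules. The plain iteration for a schedule is the explicit one in which evaluation $a$ computes $f_{\pi(a)}(\mathcal E_{\pi(a)}(\mathbf X))$ from the most recent value of every mode. We keep the notation $G^0$ and $\rho_0$.

**Theorem 3.2.** *Consider a reliable explicit scheme and the plain iteration with the same schedule. Let $\mathcal L_i(H)=\sum_l\tilde A_l(i)^TH\tilde A_l(i)$ be such that $\rho(\mathcal LP)=1$ is an algebraically simple eigenvalue of $\mathcal LP$. Then, on regular problems with closed-loop operators $\lambda\mathcal L_i$, $0<\lambda<1$,*

$$\limsup_{\lambda\uparrow1}\frac{1-\rho_S}{1-\rho_0}\le1 .$$

*Proof.* For $x>0$ put $\mathcal K(x)=\mathcal LG^0(x)$ and $\varphi(x)=\rho(\mathcal K(x))$.

*Step 1: delays.* Give evaluation $a$ of sweep $k$ the time $ks+a$. Let $u=(i_0,\dots,i_k)$ be a walk, with probability $p_u=p_{i_0i_1}\cdots p_{i_{k-1}i_k}$, and let $\pi(a)=i_0$. Starting at time $a$, move to the latest earlier time of mode $i_1$, then of mode $i_2$, and so on. Write the final time as $b-\nu(u,a)s$ with $1\le b\le s$. Row $a$ of $G^0_{i_0i_1}\cdots G^0_{i_{k-1}i_k}$ then has the entry $p_uz^{\nu(u,a)}$ in column $b$ and zeros elsewhere.

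The final time is monotone in the initial time and commutes with shifts by $s$. Hence $\nu(u,a)$ varies by at most one as $a$ varies. Each move loses at least one unit of time, so $\nu(u,a)\ge k/s-1$.

For an explicit scheme, the $(a,b)$ entry of $G(0)$ vanishes when $b\ge a$. Each term in the Taylor expansion of row $a$ of $G_{i_0i_1}\cdots G_{i_{k-1}i_k}$ therefore corresponds to a strictly decreasing sequence of times with the same modes. By induction, these times are no later than those chosen above. So this row is divisible by $z^{\nu(u,a)}$.

For a cycle $w$, regarded as a closed walk, put $\nu(w)=\min_a\nu(w,a)$. Condition (7) and the maximum principle give

$$|\operatorname{tr}G_w(z)|\le s\,p_w|z|^{\nu(w)}\le s\,\mathbf 1^TG^0_w(|z|)\mathbf 1,\qquad |z|\le1.$$

By Lemma 2.1,

$$\rho(\mathcal LG(z))\le\varphi(|z|),\qquad 0<|z|\le1. \tag{9}$$

*Step 2: the derivative $\beta=\varphi'(1)$ exists and is positive.* Let $\xi,\eta\ge0$ be right and left eigenvectors of $\mathcal LP$ for the eigenvalue $1$. Since this eigenvalue is simple, we may take $\langle\eta,\xi\rangle=1$. The identity $\mathcal K(1)\Pi=\Pi\mathcal LP$ gives $\varphi(1)\ge1$, and Lemma 2.1 with $V=P$ gives $\varphi(1)\le1$.

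Let $\eta_x\ge0$ be a unit left eigenvector of $\mathcal K(x)$ for $\varphi(x)$. Every sequence $x\to1$ has a subsequence along which $\eta_x\to\eta_*$. Then $\Pi^T\eta_*$ is a nonzero left eigenvector of $\mathcal LP$ for $1$, and after rescaling it equals $\eta$. Moreover,

$$(\varphi(x)^k-1)\langle\eta_x,\Pi\xi\rangle=\langle\eta_x,(\mathcal K(x)^k-\mathcal K(1)^k)\Pi\xi\rangle .$$

Divide by $x-1$. The case $k=1$ shows that $(\varphi(x)-1)/(x-1)$ has a limit $\beta$ along the subsequence. For general $k$ we obtain

$$k\beta=\sum_{u,a}\nu(u,a)\,p_u\,\big\langle\eta_*(a),\mathcal L_{i_0}\cdots\mathcal L_{i_{k-1}}\xi(i_k)\big\rangle .$$

The weights multiplying $\nu(u,a)$ are nonnegative and sum to one. Their sums over $a$ do not depend on the subsequence. By Step 1, any two subsequential limits differ by at most $1/k$, and each is at least $1/s-1/k$. Letting $k\to\infty$ proves the claim.

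*Step 3: comparison.* The tuple $\Pi\xi$ is fixed by $\mathcal LG(1)$. Hence there is a Puiseux series $\mu(z)$ with $\mu(1)=1$ whose determinations are all eigenvalues of $\mathcal LG(z)$ [12, Chapter II, §1]. By (9) and Step 2, $|\mu(z)|<1$ for $|z|<1$ near $1$. Lemma 3.1 gives $\mu(z)=1+c(z-1)+o(|z-1|)$ with $c>0$. Taking real $z\uparrow1$ in (9) shows that $c\ge\beta$.

By the open mapping theorem in the Puiseux parameter, the equation $\lambda\mu(z)=1$ has a solution $z=1+(1-\lambda)/c+o(1-\lambda)$. Thus (6) gives

$$1-\rho_S\le(1+o(1))(1-\lambda)/c.$$

Next fix $\beta'>\beta$ and put $\sigma=1+(1-\lambda)/\beta'$. For $|z|\le\sigma$ and $\lambda$ near one, Lemma 2.1 gives $\rho(\lambda\mathcal LG^0(z))\le\lambda\varphi(\sigma)<1$. Hence $1-\rho_0\ge(1-o(1))(1-\lambda)/\beta'$. Letting $\beta'\downarrow\beta$, we find that the upper limit is at most $\beta/c\le1$. $\square$

## 4. The transformed equations

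Throughout this section $P$ is invertible and all $m_{ii}\ne0$. Write $P^{-1}=\Lambda-\Phi$, where $\Lambda$ is lower triangular and $\Phi$ is strictly upper triangular. With $\mathbf f(\mathbf Y)=(f_i(Y(i)))_i$, iteration (4) becomes

$$\Lambda\mathbf Y^{(k+1)}=\Phi\mathbf Y^{(k)}+\mathbf f(\mathbf Y^{(k)}).$$

It has the form (5) with

$$T=\Lambda^{-1}\Phi,\quad U=\Lambda^{-1},\quad C=I,\quad D=0,\quad G(z)=z(\Lambda-z\Phi)^{-1}.$$

Let $\rho_Y$ be its convergence factor. For $p_{ij}>0$ put $d_{ij}=1+(P\Phi P)_{ij}/p_{ij}$. Let $\delta$ be the smallest arithmetic mean of the $d_{ij}$ along an elementary cycle with $p_w>0$.

**Theorem 4.1.** *Iteration (4) is reliable if and only if $\rho(\Lambda^{-1}\Phi)<1$ and $|G_w(z)|\le p_w$ for all elementary cycles $w$ and $|z|=1$. In that case $\rho_Y\ge\rho_J$ on all regular problems with $\rho_J\ge\rho_*$, where $\rho_*<1$ depends only on $P$.*

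*If $m_{ii}>0$ and $\gamma_{ij}\ge0$ for all $i\ne j$, then (4) is reliable and every regular problem has the following properties.*

(i) *We have $\rho_Y\ge\rho_J^{1/\delta}$. Here $\delta\ge1$, and $\delta>1$ if $N\ge2$ and all $p_{ij}>0$.*

(ii) *Let $\mathbf X^{(0)}\ge\tilde{\mathbf X}$, $\mathbf f(P\mathbf X^{(0)})\le\mathbf X^{(0)}$ and $\mathbf Y^{(0)}=P\mathbf X^{(0)}$. Then the sequences (2) and (4) satisfy $\mathbf Y^{(k)}\ge P\mathbf X^{(k)}\ge\tilde{\mathbf Y}$ for all $k$.*

*Proof.* The condition $\rho(T)<1$ is necessary because the Jacobian equals $T$ when the $f_i$ are constant. The first assertions then follow from Theorems 2.1 and 3.1.

Under the sign conditions, $\Lambda^{-1}$, $\Phi$ and $P$ are nonnegative. The regular splitting theorem [17, Chapter 3] therefore gives $\rho(T)<1$. The series $G(z)=\sum_{t\ge1}z^tT^{t-1}\Lambda^{-1}$ has nonnegative coefficients with sum $P$, so (7) holds.

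(i) Clearly $\delta\ge1$. If $N\ge2$ and $P$ is positive, then $\Phi\ne0$, since otherwise $P$ would be triangular. In that case $P\Phi P$ is positive and $\delta>1$.

Since $G'(1)=P+P\Phi P$, Jensen's inequality gives $G_{ij}(\sigma)\ge p_{ij}\sigma^{d_{ij}}$ for $p_{ij}>0$ and $1\le\sigma<1/\rho(T)$. Lemma 2.1 then yields $\rho(\mathcal LG(\sigma))\ge\sigma^\delta\rho_J$.

We may assume $\rho_J>0$. Put $\sigma=\rho_J^{-1/\delta}$. If $\sigma<1/\rho(T)$, then $\rho(\mathcal LG(\sigma'))=1$ for some $\sigma'\in(1,\sigma]$, and $\rho_Y\ge1/\sigma$ as in Theorem 3.1. Otherwise, note that both terms of $\mathcal J=T+\Lambda^{-1}\mathcal L$ preserve the positive semidefinite tuples. Hence $\rho_Y\ge\rho(T)\ge1/\sigma$.

(ii) We follow the usual comparison argument for regular splittings. Each $f_i$ is monotone on the upward closed set where $R_i(Y)>0$. Hence $\mathbf X^{(k)}\ge\tilde{\mathbf X}$. Also

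$$\mathbf Y^{(0)}-\mathbf Y^{(1)}=\Lambda^{-1}\big(\mathbf X^{(0)}-\mathbf f(P\mathbf X^{(0)})\big)\ge0.$$

Suppose that $\mathbf Y^{(k)}\ge P\mathbf X^{(k)}$ and $\mathbf Y^{(k)}\ge\mathbf Y^{(k+1)}$. Then

$$\mathbf Y^{(k+1)}=P\,\mathbf f(\mathbf Y^{(k)})+P\Phi(\mathbf Y^{(k)}-\mathbf Y^{(k+1)})\ge P\mathbf X^{(k+1)}.$$

Thus the next step is defined. Monotonicity of $\mathbf Y\mapsto\Lambda^{-1}(\Phi\mathbf Y+\mathbf f(\mathbf Y))$ gives $\mathbf Y^{(k+1)}\ge\mathbf Y^{(k+2)}$, which completes the induction. $\square$

A forbidden transition can make (4) fail even on very easy problems.

**Theorem 4.2.** *Let $P$ be irreducible and have a zero entry. For some numbering of the modes, there is a regular problem on which (2) terminates in finitely many steps while (4) is not locally convergent.*

*Proof.* Let $p_{ij}=0$. We first arrange that $(\Lambda^{-1})_{ij}\ne0$. This is automatic if $i=j$. Otherwise, since $P^{-1}$ is irreducible, its graph contains a shortest path from $i$ to $j$. Number the vertices of this path first, in reverse order. The corresponding leading block of $\Lambda$ is bidiagonal with no zeros on its two diagonals, so the lower corner of its inverse is nonzero.

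If $\rho(T)\ge1$ for this numbering, take constant $f_i$. Otherwise $G_{ij}\not\equiv0$, because $G(z)=z\Lambda^{-1}+O(z^2)$. Close the edge $(i,j)$ to a cycle $w$ by a path of positive probabilities. Along that path the entries of $G$ are nonzero at $z=1$. Hence $G_w\not\equiv0$ while $p_w=0$.

The construction in Theorem 2.1(ii) gives a linear problem with $\rho_Y>1$. By (8) it has $\rho_J=0$, so $\mathcal LP$ is nilpotent and (2) terminates. $\square$

**Example 4.1.** The experiments in [9] use

$$P=\begin{pmatrix}0.67&0.17&0.16\\0.30&0.47&0.23\\0.26&0.30&0.44\end{pmatrix},\qquad P^{-1}=\frac1{749}\begin{pmatrix}1378&-268&-361\\-722&2532&-1061\\-322&-1568&2639\end{pmatrix}.$$

The sign conditions hold, and

$$(d_{ij})\approx\begin{pmatrix}1.326&2.658&2.895\\1.810&1.625&2.658\\1.658&1.696&1.599\end{pmatrix}.$$

Thus $\delta=d_{11}>1.32$. The asymptotic number of steps per digit is proportional to $1/|\log\rho|$. By this measure, (4) needs at least $1.32$ times as many steps as (2) on every regular problem with this $P$.

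**Example 4.2.** For $0<\varepsilon<1/3$ let

$$P=\frac1{8-4\varepsilon}\begin{pmatrix}5&2-\varepsilon&1-3\varepsilon\\2&4-2\varepsilon&2-2\varepsilon\\1&2-\varepsilon&5-3\varepsilon\end{pmatrix},\qquad P^{-1}=\begin{pmatrix}2-\varepsilon&-1&\varepsilon\\-1&3&-1\\0&-1&2\end{pmatrix}.$$

Here $P$ is positive but $\gamma_{13}<0$, so the theorem of [10] does not apply. We find $\rho(T)=1/3$ and

$$G(z)=\frac{z}{(4-2\varepsilon)(3-z)}\begin{pmatrix}6-z&(2-\varepsilon)z&z(z-3\varepsilon)\\2&4-2\varepsilon&(2-2\varepsilon)z\\1&2-\varepsilon&6-3\varepsilon-z\end{pmatrix}.$$

The diagonal entries have nonnegative Taylor coefficients, so the cycles of length one satisfy (7). For $|z|=1$, put $y=1-\operatorname{Re}z$ and $b=6\varepsilon/(1-3\varepsilon)^2$. Then

$$\frac{|G_{13}(z)|^2}{p_{13}^2}=\frac{1+by}{1+3y/2},\qquad \frac{|G_{ij}(z)|^2}{p_{ij}^2}=\frac1{1+3y/2}\quad\text{for the other pairs } i\ne j.$$

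The decisive cycle is $(1,3)$. It requires $1+by\le(1+3y/2)^2$ on $[0,2]$, that is, $b\le3$. Therefore (4) is reliable exactly when

$$\varepsilon\le\frac{4-\sqrt7}{9}\approx0.150 .$$

The entrywise bound $|G_{13}(z)|\le p_{13}$ holds only for $\varepsilon\le1/9$. So the cycle condition cannot be replaced by an entrywise one.

## 5. Conclusion

We have characterized the stationary data-independent schemes that converge locally and linearly on all regular coupled Riccati equations with a given transition matrix. Among those that visit each mode once, none improves on the corresponding Gauss–Seidel iteration on any sufficiently slow problem. For the change of variables $Y(i)=\mathcal E_i(\mathbf X)$, the criterion replaces the known sufficient condition by an exact one, and under the known condition the iteration gives no acceleration.

For repeated visits our comparison is only asymptotic, and we have not treated singular $R_i(\tilde Y(i))$. The results do not restrict methods whose coefficients are computed from the data, such as Newton's method, tuned relaxation [19] or Krylov acceleration [5].
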